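# How much can correlation distort a combined p-value? Sharp exponents for all symmetric tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for combining p-values are calibrated under independence, and their behavior under dependence has been studied one family of statistics at a time. We prove a single finite-sample inequality for every test that treats the p-values symmetrically. Suppose that the $d$ underlying statistics are jointly normal and that their correlation matrix has extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}\ge\delta>0$. If the test has size $\alpha$ under independence, then for each $\epsilon\in(0,1)$ its true size lies between $e^{-C\lambda_{\max}}\alpha^{(1+\epsilon)/\lambda_{\min}}$ and $C\alpha^{(1-\epsilon)/\lambda_{\max}}$. The constant $C$ depends only on $\delta$ and $\epsilon$, so it is free of the test, the level, the dimension and $\lambda_{\max}$, which may diverge. Both exponents are optimal, and neither symmetry nor the lower bound on $\lambda_{\min}$ can be dropped. We obtain the same bounds for Type II errors when the means are exchangeable or take boundedly many values. We also bound the size distortion of symmetric tests that use only the small p-values.

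**Key words and phrases:** Brascamp–Lieb inequality; combining p-values; Gaussian copula; genomic control; meta-analysis; permutation mixture.

## 1. Introduction

A combination test reduces many p-values to one decision about a global null hypothesis. Fisher's and Stouffer's methods add transformed p-values, and Tippett's method uses the minimum. Other rules, such as higher criticism (Donoho and Jin, 2004), maximize over thresholds, select a subset of the p-values, or fit a mixture model. Their critical values are usually computed under independence, although the p-values in genomic studies are rarely independent.

Several remedies exist for particular statistics. Brown (1975) and Kost and McDermott (2002) rescale Fisher's statistic, and genomic control (Devlin and Roeder, 1999) divides a chi-square statistic by an inflation factor. Liu and Xie (2020), Wilson (2019) and Fang et al. (2023) use heavy-tailed transformations, whose sums are insensitive to correlation far in the tail. Ota (2026) determines when the Cauchy test keeps a fixed level under equal correlations. Hall and Jin (2008) study higher criticism under strong dependence. Jin, Ke and Wang (2026) use the Gaussian correlation inequality for tests with centrally symmetric convex acceptance regions.

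Kim and Park (preprint) compare five combination tests as the dimension grows, while allowing the largest eigenvalue of the correlation matrix to diverge. They find that Stouffer's and Fisher's tests become liberal, that Tippett's test becomes conservative, and that the Cauchy and Lévy tests remain calibrated at sufficiently small levels. They attribute robustness to a statistic being driven by a few small p-values. Their comparison raises a question about all tests. How liberal or conservative can a combination test become, and which feature of the correlation matrix sets the limit?

In this paper we answer this question for all symmetric tests, assuming that the smallest eigenvalue is at least some $\delta>0$. A test of nominal size $\alpha$ satisfies

$$
e^{-C\lambda_{\max}}\,\alpha^{(1+\epsilon)/\lambda_{\min}}\;\le\;\text{true size}\;\le\;C\,\alpha^{(1-\epsilon)/\lambda_{\max}},\qquad C=C(\delta,\epsilon).
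$$

The test need not be additive, monotone or continuous. Stouffer's test attains the upper exponent under equal correlations. On the logarithmic scale, it is therefore as fragile as any symmetric test can be. Raising a combined p-value to a power just below $1/\lambda_{\max}$, and multiplying by a constant, repairs every symmetric method at once.

The closest earlier inequality is the Gaussian Brascamp–Lieb inequality, in the form given by Chen, Dafnis and Paouris (2015) together with its reverse. It has the same exponents, but it applies only to products of functions of single coordinates. Han and Zhang (2026) use it to show that $d/\lambda_{\max}$ is the effective sample size for nonparametric empirical Bayes estimation. Our theorem extends the inequality from products to arbitrary symmetric functions, at the price of $\delta$, $\epsilon$ and a constant.

The other close line of work concerns permutation mixtures. Tang and Polyanskiy (2023), Han and Niles-Weed (2024) and Liang and Han (2025) compare shuffled independent observations with an i.i.d. sample, in Kullback–Leibler or $\chi^2$ divergence. Our coordinates are dependent, and the sharp exponent requires control of rare events at every scale. We obtain moments of all orders by writing a permutation mixture as an average of complex-valued product densities. We apply this within the bins of a histogram adapted to the level, and use the Brascamp–Lieb inequality for the bin counts.

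Section 2 introduces the model and the tests. Section 3 gives the main theorem, its sharpness and its consequences for power. Section 4 treats tests based on small p-values, and Section 5 concludes. All proofs follow in the Supplementary Materials.

## 2. Symmetric tests for combining p-values

Let $X\sim N_d(\mu,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an unknown correlation matrix, and consider $H_0:\mu=0$. The p-values are $p_i=\bar\Phi(X_i)$ or $p_i=2\bar\Phi(|X_i|)$, where $\bar\Phi$ is the standard normal survival function. We write $P^\Sigma$ and $E^\Sigma$ for probability and expectation under $N_d(0,\Sigma)$.

A test is a measurable function $\psi:\mathbb R^d\to[0,1]$. Its nominal size is $\alpha=E^I\psi$, and its true size is $E^\Sigma\psi$.

A function is *symmetric* if it is invariant under permutations of the coordinates. The unweighted Fisher, Stouffer, Cauchy, Lévy, harmonic mean, Tippett, Simes and higher criticism tests are all symmetric. So is any rule that chooses among them after inspecting the sorted p-values. A function is *$m$-symmetric* if the indices can be split into at most $m$ groups so that it is invariant under permutations within each group. This allows, for example, $m$ distinct weights.

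For $\delta\in(0,1)$, let

$$
\mathcal C_{d,\delta}=\{\Sigma:\ \Sigma\text{ is a }d\times d\text{ correlation matrix with }\lambda_{\min}(\Sigma)\ge\delta\}.
$$

Correlations of both signs are allowed, and $\lambda_{\max}$ is unrestricted. For $0<\rho<1$, the exchangeable and AR(1) matrices belong to this class with $\delta=1-\rho$ and $\delta=(1-\rho)/(1+\rho)$, respectively. Members with nonnegative entries lie in the class $\mathcal F_{d,\rho}=\{\Sigma:0\le\rho_{ij}\le\rho\text{ for }i\ne j\}$ of Kim and Park, with $\rho=1-\delta$.

## 3. Type I error and testing power

### 3.1 Type I error control

**Theorem 1.** *Let $\delta,\epsilon\in(0,1)$ and $m\ge1$. There is a constant $C=C(\delta,\epsilon,m)$ such that, for every $d$, every $\Sigma\in\mathcal C_{d,\delta}$ and every $m$-symmetric test $\psi$ with $E^I\psi=\alpha$,*

$$
e^{-C\lambda_{\max}(\Sigma)}\,\alpha^{(1+\epsilon)/\lambda_{\min}(\Sigma)}\;\le\;E^\Sigma\psi\;\le\;C\,\alpha^{(1-\epsilon)/\lambda_{\max}(\Sigma)}. \tag{3.1}
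$$

No relation between $\alpha$, $d$ and $\lambda_{\max}$ is required. The theorem covers fixed levels, the polynomially small levels considered by Kim and Park, and exponentially small levels.

**Corollary 1.** *There is a constant $C=C(\delta,\epsilon,m)$ such that the following hold whenever $\Sigma\in\mathcal C_{d,\delta}$ and $\lambda_{\max}(\Sigma)\le\lambda$.*

1. *If $p^*$ is an $m$-symmetric combined p-value that is valid under independence, then $C\,(p^*)^{(1-\epsilon)/\lambda}$ is a valid p-value under $\Sigma$.*
2. *Every $m$-symmetric $F\ge0$ satisfies $E^\Sigma F\le C\,(E^IF^{r})^{1/r}$ with $r=(1+\epsilon)\lambda$.*

**Remark 1.** Dividing a chi-square statistic by $\lambda$ raises a small p-value, to first order, to the power $1/\lambda$. The first part of Corollary 1 is thus a form of genomic control for every symmetric method. If $\Sigma$ may be singular and $X$ is observed, one can replace $X$ by $\sqrt{1-\delta}\,X+\sqrt\delta\,U$ with independent $U\sim N_d(0,I)$. The new correlation matrix lies in $\mathcal C_{d,\delta}$, and its largest eigenvalue is no larger than before.

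### 3.2 Sharpness of the bounds

**Proposition 1.**

1. *For every fixed $\Sigma$, there are symmetric tests with $\alpha\to0$ and $\log E^\Sigma\psi/\log\alpha\to1/\lambda_{\max}$. For exchangeable $\Sigma$ with $\rho>0$, Stouffer's test is an example.*
2. *Let $\Sigma$ be exchangeable with $0<\rho<1$. For fixed $d\ge2$, there are symmetric tests with $\alpha\to0$ and $\log E^\Sigma\psi/\log\alpha\to1/\lambda_{\min}$. As $d\to\infty$, there are symmetric tests with $\alpha\to1/2$ and $E^\Sigma\psi\le e^{-c\lambda_{\max}}$, where $c=c(\rho)>0$.*
3. *Without symmetry, one can have $\alpha\to0$ and $E^\Sigma\psi\to1$ with all eigenvalues in $[1/2,3/2]$.*
4. *For every $\rho>0$, there are a dimension $d$, a singular $\Sigma\in\mathcal F_{d,\rho}$ with $\lambda_{\max}=2$, and a symmetric test with $\alpha=0$ and $E^\Sigma\psi=1$.*

The upper bound in (3.1) is informative once $\log(1/\alpha)$ exceeds a constant multiple of $\lambda_{\max}$. Stouffer's test has size $\bar\Phi(z_\alpha/\sqrt{\lambda_{\max}})$ under equal positive correlations, where $z_\alpha=\bar\Phi^{-1}(\alpha)$. Hence a bound for all symmetric tests cannot tend to zero unless $\log(1/\alpha)/\lambda_{\max}\to\infty$. Particular tests can do better, and Theorem 1 does not replace the exact calibration results for heavy-tailed sums.

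### 3.3 Power studies

Let $\beta^\Sigma$ be the Type II error when $X\sim N_d(\mu,\Sigma)$, averaged over $\mu$ if $\mu$ is random.

**Corollary 2.** *Let $\psi$ be symmetric and $\Sigma\in\mathcal C_{d,\delta}$. Suppose that $\mu$ is either a fixed vector with at most $m$ distinct entries, or an exchangeable random vector independent of the noise. Then (3.1) holds with $\beta^I$ and $\beta^\Sigma$ in place of $\alpha$ and $E^\Sigma\psi$. In particular, for fixed $\delta$ and $m$, both errors tend to zero under $\Sigma$ whenever*

$$
\lambda_{\max}(\Sigma)=o\Big(\log\frac1{\alpha+\beta^I}\Big).
$$

The case $m=2$ contains the alternatives of Kim and Park, in which the signals share one value, wherever those signals are placed. When $\lambda_{\max}$ is also bounded, an error probability is polynomially small in $d$ under $\Sigma$ if and only if it is polynomially small under independence. The same holds for exponential decay.

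## 4. Tests that use only the small p-values

The next result makes precise the idea that relying on small p-values gives robustness. It does not require a heavy-tailed transformation.

**Theorem 2.** *Let $\Sigma\in\mathcal C_{d,\delta}$ and $0<\tau\le1/2$. Suppose that a symmetric test $\psi$ depends on $X$ only through the variables $X_j1\{2\bar\Phi(|X_j|)\le\tau\}$. Then, with $C$ depending only on $\delta$,*

$$
|E^\Sigma\psi-E^I\psi|\le C\,\big\{\lambda_{\max}(\Sigma)\,\tau^{\delta/(2-\delta)}\big\}^{1/2}.
$$

For example, take $\tau=d^{-c}$ with $c>0$. Every such test then keeps any fixed nominal level asymptotically, provided that $\lambda_{\max}=o(d^{\,c\delta/(2-\delta)})$.

## 5. Concluding remarks

For correlation matrices whose smallest eigenvalue is bounded below, two eigenvalues limit the effect of Gaussian dependence on every symmetric test. The resulting exponents are optimal, and the dimension does not otherwise enter.

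Three questions remain. First, the constant from our proof is large, so the correction in Corollary 1 needs a sharper constant before numerical use. Second, we do not know whether $\epsilon$ can be set to zero. Third, the test in part 4 of Proposition 1 is not monotone, and it would be useful to know whether the upper bound holds for monotone tests on all of $\mathcal F_{d,\rho}$.

## Supplementary Materials

### S1. Preliminary lemmas

Let $\gamma$ be the standard normal law, $\varphi$ its density, and $\gamma_J$ the law $\gamma$ conditioned on an interval $J$. We use the standard facts that $\varphi(x)\ge x\bar\Phi(x)$ and that $\bar\Phi(x)e^{x^2/2}$ decreases for $x\ge0$.

We also use Theorem 1(i) of Chen, Dafnis and Paouris (2015). Let $W_1,\dots,W_d$ be jointly Gaussian vectors, each standard normal in $\mathbb R^k$. Suppose that all eigenvalues of their joint covariance matrix are at most $\Lambda$. Then, for measurable $F_j\ge0$,

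$$
E\prod_jF_j(W_j)\le\prod_j\{EF_j(W_j)^\Lambda\}^{1/\Lambda}. \tag{S1}
$$

If $Ee^{h(W_1)}<\infty$, then taking $F_j=e^{h/\Lambda}$ and using $\log x\le x-1$ gives

$$
E\exp\Big[\Lambda^{-1}\Big\{\sum_jh(W_j)-d\,E(e^{h(W_1)}-1)\Big\}\Big]\le1. \tag{S2}
$$

Therefore, with probability at least $1-e^{-t}$,

$$
\sum_jh(W_j)\le d\,E(e^{h(W_1)}-1)+\Lambda t. \tag{S3}
$$

The first lemma is a vector version of (S3). Its proof uses the Gaussian averaging argument of Catoni and Giulini (2017).

**Lemma 1.** *Let $\chi$ take values in a separable real Hilbert space, and let $t\ge1$ and $v>0$. Suppose that $E\chi(W_1)=0$, $E\|\chi(W_1)\|^2\le v$ and $\|\chi\|^2\le vd/(4\Lambda t)$. Then $\|\sum_j\chi(W_j)\|^2\le16v\Lambda td$ with probability at least $1-e^{-t}$.*

*Proof.* By taking increasing projections, we may assume that the space has finite dimension. Put $\zeta_j=\{\Lambda/(vd)\}^{1/2}\chi(W_j)$, so that $(d/\Lambda)E\|\zeta_1\|^2\le1$ and $\|\zeta_1\|^2\le1/(4t)$. Set

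$$
S=\Lambda^{-1}\sum_j\zeta_j,\qquad \Psi(z)=(d/\Lambda)\,E(e^{\langle z,\zeta_1\rangle}-1).
$$

Let $G$ be an independent standard normal vector. By (S2), Fubini's theorem and Markov's inequality, $E_Ge^{\langle G,S\rangle-\Psi(G)}\le e^t$ with probability at least $1-e^{-t}$. On this event, shifting $G$ by $z$ and applying Jensen's inequality gives

$$
\langle z,S\rangle\le t+\|z\|^2/2+E_G\Psi(G+z)\qquad\text{for all }z.
$$

Take $\|z\|=\sqrt t$ and put $x=\langle z,\zeta_1\rangle+\|\zeta_1\|^2/2$. Then $|x|\le\frac54\sqrt t\,\|\zeta_1\|\le1$. Hence

$$
E_G\Psi(G+z)=\frac d\Lambda E(e^x-1)\le\frac d\Lambda E(x+x^2)\le\frac12+\frac{25t}{16}\le\frac{5t}2.
$$

Maximizing over such $z$ gives $\|S\|\le4\sqrt t$, which is the claim. ∎

For $q=2$ and $\bar f=1$, the next lemma is contained in the bounds of Han and Niles-Weed (2024). We need arbitrary $q$. The representation in the proof is related in spirit to the signed de Finetti representation of Kerns and Székely (2006).

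**Lemma 2.** *Let $\nu$ be a probability measure, and let $f_1,\dots,f_n\in L^2(\nu)$ be probability densities with average $\bar f$. With the sum running over permutations $\sigma$, define*

$$
L(x)=\frac1{n!}\sum_\sigma\prod_{i=1}^nf_{\sigma(i)}(x_i),\qquad B=n\|\bar f-1\|_2^2,\qquad V=\frac1n\sum_j\|f_j-1\|_2^2 .
$$

*For each $q\ge2$ there is a constant $C_q\ge1$, depending only on $q$, with the following property. If $V\le1/C_q$, and either $q=2$ or $\bar f\le6$, then*

$$
\int L^q\,d\nu^{\otimes n}\le e^{C_q(B+V)}.
$$

*Proof.* Let $\eta_1,\dots,\eta_n$ be independent copies of $2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then $E\eta_j=1$ and $E\eta_j^k=0$ for $k\ge2$.

For $1\le k\le n$, put $c_k=n^k(n-k)!/n!$. Since $n!/(n-k)!\ge(n!)^{k/n}\ge(n/e)^k$, we have $c_k\le e^k$. Independently of the $\eta_j$, let $\omega=9e^{i\theta'}$, where $\theta'$ has density

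$$
\frac1{2\pi}\Big(1+2\sum_{k=1}^nc_k9^{-k}\cos k\theta'\Big).
$$

This is nonnegative because $2\sum_{k\ge1}(e/9)^k<1$. It gives $E\omega^k=c_k$ for $1\le k\le n$.

Set $g_j=f_j-1$ and $g=(\omega/n)\sum_j\eta_jg_j$. When we expand the product below, every term containing a repeated $\eta_j$ has mean zero. Thus

$$
E\prod_{i=1}^n\{1+g(x_i)\}=\sum_{S\subseteq[n]}\frac{(n-|S|)!}{n!}\sum_{\substack{\sigma:S\to[n]\\ \text{injective}}}\ \prod_{i\in S}g_{\sigma(i)}(x_i)=L(x).
$$

By Jensen's inequality, $\int L^q\,d\nu^{\otimes n}\le E(\int|1+g|^qd\nu)^n$.

If $\bar f\le6$, then $|g|\le18(\bar f+1)\le126$. On this disc, $|1+g|^q\le1+q\operatorname{Re}g+c|g|^2$ for some $c=c(q)$. For $q=2$, this holds on all of $\mathbb C$. Since $\int g\,d\nu=0$,

$$
\int L^q\,d\nu^{\otimes n}\le Ee^{cn\|g\|_2^2}\le E\exp\{162c\,(B+\|S_1\|_2^2+\|S_2\|_2^2)\},
$$

where $S_1$ and $S_2$ are the real and imaginary parts of $n^{-1/2}\sum_j(\eta_j-1)g_j$.

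Each $S_l$ has the form $n^{-1/2}\sum_j\zeta_jg_j$, where the $\zeta_j$ are independent, centered and confined to intervals of length 4. Let $(G_j)$ be an independent centered Gaussian vector with covariances $\langle g_i,g_j\rangle$. For $0\le b<1/(8V)$, Hoeffding's lemma and Jensen's inequality give

$$
Ee^{b\|S_l\|_2^2}=E\exp\Big(\sqrt{2b/n}\sum_j\zeta_jG_j\Big)\le E\exp\Big(\frac{4b}n\sum_jG_j^2\Big)\le(1-8bV)^{-1/2}.
$$

The Cauchy–Schwarz inequality, with $b=324c$, completes the proof. ∎

Now let $\Sigma\in\mathcal C_{d,\delta}$ and $a=\sqrt{1-\delta}$. The matrix $R=(\Sigma-\delta I)/a^2$ is a correlation matrix. Under $H_0$ we may write

$$
X=aY+\sqrt\delta\,U,\qquad Y\sim N_d(0,R),\quad U\sim N_d(0,I), \tag{S4}
$$

with $Y$ and $U$ independent. Put $Z=\sqrt\delta\,Y-aU$. Then $Z_j$ is standard normal and independent of $X_j$, and $Y_j=aX_j+\sqrt\delta Z_j$. Given $Y$, the $X_j$ are independent, with densities $\kappa(\cdot,Y_j)$ relative to $\gamma$, where

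$$
\kappa(x,y)=\delta^{-1/2}\exp\{y^2/2-(y-ax)^2/(2\delta)\}. \tag{S5}
$$

Let $f_{y,J}$ be the density of $X_1$ relative to $\gamma_J$, given $Y_1=y$ and $X_1\in J$. It is proportional to $\kappa(\cdot,y)$ on $J$. With $c=a/\sqrt\delta$, for $x\in J$ and $X_j\in J$,

$$
\log\frac{f_{Y_j,J}(x)}{f_{Y_j,J}(X_j)}=cZ_j(x-X_j)-\frac{c^2}2(x-X_j)^2. \tag{S6}
$$

Define $v(J)=E\{\|f_{Y_1,J}-1\|^2_{L^2(\gamma_J)}\mid X_1\in J\}$.

**Lemma 3.** *For each $v>0$ there are $M\ge1$ and a finite partition of $(-M,M)$ into intervals, depending only on $v$ and $\delta$, with the following property. For every $u\ge M+1$, these intervals together with $[M,u)$ and $(-u,-M]$ satisfy $\sum_Jv(J)\le v$.*

*Proof.* We have $1+v(J)=E\{f_{Y_1,J}(X_1)\mid X_1\in J\}$. For $0<r\le1$, let $J_x=J\cap[x-r,x+r]$. Exponentiate (S6), integrate over $J_{X_1}$, and apply Jensen's inequality. This gives

$$
1/f_{Y_1,J}(X_1)\ge\gamma_J(J_{X_1})\exp\{cZ_1b(X_1)-c^2r^2/2\}
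$$

for a deterministic function $b$ with $|b|\le r$. Taking reciprocals and averaging over $Z_1$ and $X_1$,

$$
1+v(J)\le e^{c^2r^2}\int_J\frac{\varphi(x)}{\gamma(J_x)}\,dx .
$$

If $J$ has length at most $r$, the integral equals 1, so $v(J)\le e^{c^2r^2}-1$.

If $J=[M,u)$, the range $x\le M+r$ contributes at most 1 to the integral. For larger $x$ we have $\gamma(J_x)\ge(r/2)\varphi(x-r/2)$. Therefore

$$
1+v([M,u))\le e^{c^2r^2}(1+4r^{-2}e^{-Mr/2}).
$$

Choose $r$ small and then $M$ large, so that each of the two outer intervals contributes at most $v/3$. Finally, split $(-M,M)$ into equal intervals of length $h$. Their total contribution is at most $(2M/h)(e^{c^2h^2}-1)$, which tends to zero with $h$. ∎

### S2. Proof of the upper bound in Theorem 1

We first treat a symmetric event $A$. We may assume that $\delta\le1/2$ and $\epsilon<1/4$. Write $P$ for probability in the model (S4), and $Q=P^I$. Set

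$$
\lambda=(1+\epsilon)\lambda_{\max}(\Sigma),\qquad q=1+1/\epsilon,\qquad v=\epsilon/(300C_q),
$$

and fix $M$ and the partition given by Lemma 3. We shall show that, for all $t\ge t_0(\delta,\epsilon)$,

$$
P(A)\le Ce^{-t}+e^{3\epsilon t}\,Q(A)^{1/\lambda}. \tag{S7}
$$

Constants depend only on $\delta$ and $\epsilon$. Every $o(\cdot)$ refers to $t\to\infty$ and is uniform in $d$, $\Sigma$ and $A$.

**Step 1: the bins.** Put

$$
T=\lambda t,\qquad s=\lambda t^{8/5},\qquad w=t^{-2/5}.
$$

- *Case 1: $s\le2d\bar\Phi(M+1)$.* Define $u\ge M+1$ by $2d\bar\Phi(u)=s$. Call the $K$ intervals of Lemma 3 *coarse* bins. Each has $\gamma(J)\ge1/C$, and $T/d\le t^{-3/5}$.
- *Case 2: $s>2d\bar\Phi(M+1)$.* Put $u=0$ and use no coarse bins.

In both cases $2d\bar\Phi(u)\le Cs$. Divide each half of $\{|x|\ge u\}$ into *fine* bins $(k-1)w\le|x|-u<kw$, for $k\ge1$. Write $k_J$ for the index of a fine bin $J$. Call it *near* if $k_J\le\lceil\sqrt t\,\rceil$, and *far* otherwise.

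Let $J_j$ be the bin containing $X_j$, let $N=(N_J)$ be the vector of bin counts, and let $\mathcal G=\sigma(Y,J_1,\dots,J_d)$. Given $\mathcal G$, the $X_j$ are independent, with densities $f_j=f_{Y_j,J_j}$ relative to $\gamma_{J_j}$.

Since $A$ is symmetric, we may symmetrize these densities within each bin. Let $L_J$ be the resulting function, as in Lemma 2, and put $\Gamma=\prod_J\|L_J\|_q$, the product being over occupied bins. Symmetry also gives $(\bigotimes_j\gamma_{J_j})(A)=Q(A\mid N)$. By Hölder's inequality,

$$
P(A\mid\mathcal G)\le\Gamma\,Q(A\mid N)^{1/(1+\epsilon)}. \tag{S8}
$$

**Step 2: typical counts.** In this step and the next, we apply (S3) and Lemma 1 to $W_j=(Y_j,U_j)$ with $\Lambda=2\lambda$, so that $\Lambda t=2T$. There are boundedly many applications. Their conclusions therefore hold simultaneously with probability at least $1-Ce^{-t}$.

In Case 1, take $h=\pm\sqrt{T/d}\;1\{X_1\in J\}$ and use $e^x-1\le x+x^2$ for $|x|\le1$. This gives

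$$
|N_J-d\gamma(J)|\le3\sqrt{dT}\qquad\text{for every coarse }J. \tag{S9}
$$

In particular, $N_J\ge d\gamma(J)/2$ for large $t$. The same argument shows that in Case 1 at least $d/2$ indices have $|Y_j|\le2$.

In both cases, the choice $h=\frac14(1+Z_1^2)1\{|X_1|\ge u\}$ gives

$$
\sum_{j:\,J_j\text{ fine}}(1+Z_j^2)\le Cs. \tag{S10}
$$

On far bins, $|x|-u\ge t^{1/10}$. Take $h=\frac14(|X_1|-u)^21\{J_1\text{ far}\}$. Since $\bar\Phi(u+y)\le\bar\Phi(u)e^{-y^2/2}$ for $y\ge0$,

$$
d\,E(e^h-1)\le Cs\exp(-t^{1/5}/4)\le\lambda .
$$

On a far bin we also have $|x|-u\ge(k_J-1)w\ge(k_J-1)^{1/5}$. Consequently,

$$
\sum_{J\text{ fine}}N_J\le Cs,\qquad \sum_{J\text{ far}}N_J\,k_J^{2/5}\le CT. \tag{S11}
$$

Call a count vector $n$ *admissible* if it satisfies (S9) and (S11). Every admissible $n$ satisfies

$$
\sum_{J\text{ far}}n_J\log k_J=o(T). \tag{S12}
$$

**Step 3: positions within bins.** We show that $\log\Gamma\le\epsilon T$.

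*Fine bins.* By (S6), the oscillation of $\log f_j$ on a fine bin is at most $Cw(1+|Z_j|)$. Since $\int\log f_j\,d\gamma_{J_j}\le0$, Hoeffding's lemma gives $\log\|f_j\|_q\le Cw^2(1+Z_j^2)$. Minkowski's inequality gives $\|L_J\|_q\le\prod_{j:J_j=J}\|f_j\|_q$. By (S10), the fine bins contribute at most $Cw^2s=o(T)$ to $\log\Gamma$. This settles Case 2.

*Pointwise bounds on coarse bins.* On a coarse bin $J$, the function $\log f_{y,J}$ has Lipschitz constant at most $(|y|+u)/\delta$. Suppose that $f$ is a density relative to $\gamma_J$, that $\log f$ is $\ell$-Lipschitz, and that $1/\ell$ is smaller than the length of $J$. Then, for each $x\in J$,

$$
f\ge f(x)/e\ \text{ on an interval of $\gamma_J$-measure at least }\ \frac{\varphi(u)}{\ell\,\gamma(J)}. \tag{S13}
$$

In particular, $\sup f\le e\ell\gamma(J)/\varphi(u)$.

Call $j$ *exceptional* if $|Y_j|>u\sqrt t$. For large $t$,

$$
d\,E\big(e^{Y_1^2/4};\,|Y_1|>u\sqrt t\big)=2\sqrt2\,d\,\bar\Phi\big(u\sqrt{t/2}\big)\le\sqrt2\,s\,e^{-(t/2-1)u^2/2}\le\lambda. \tag{S14}
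$$

By (S3), the sum of $Y_j^2$ over exceptional indices is at most $12T$. For an exceptional index in a coarse bin, (S13) with $\ell=2|Y_j|/\delta$ gives

$$
\log\sup f_j\le u^2/2+\log(C|Y_j|)=o(1)\,Y_j^2.
$$

We may therefore replace all these $f_j$ by the constant density 1, at the cost of a factor $e^{o(T)}$ in $\Gamma$.

For the other indices take $\ell=2u\sqrt t/\delta$. Since $\varphi(u)\ge us/(2d)$, the measure in (S13) is at least

$$
\frac{b_tT}{d\gamma(J)},\qquad b_t=\frac{\delta t^{1/10}}4\to\infty. \tag{S15}
$$

*Averages on coarse bins.* Define $\xi_j\in L^2(\gamma)$ by $\xi_j=(f_j-1)1_{J_j}/\gamma(J_j)$ when $J_j$ is coarse and $j$ is not exceptional. Put $\xi_j=0$ otherwise. Then

$$
\|\xi_j\|^2\le\frac{ed}{b_tT},\qquad E\|\xi_j\|^2\le v,\qquad\|E\xi_j\|^2\le\frac{v\lambda}d.
$$

The first bound follows from (S13) and (S15), and the second from Lemma 3. For the third, $E\{f_{Y_1,J}\mid X_1\in J\}=1$, so $\xi_j$ would have mean zero if exceptional indices were retained. By (S14), an index is exceptional with probability at most $\lambda/d$. The Cauchy–Schwarz inequality now gives the bound.

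Apply (S3) with $h=T\|\xi_1\|^2/(vd)\le1$, and apply Lemma 1 to $\xi_j-E\xi_j$. For large $t$, we obtain

$$
\sum_j\|\xi_j\|^2\le4vd,\qquad\Big\|\sum_j\xi_j\Big\|^2\le66vTd.
$$

Let $B_J$, $V_J$ and $\bar f_J$ be the quantities of Lemma 2 for the coarse bin $J$, after the replacement above. Then

$$
V_J=\frac{\gamma(J)}{N_J}\sum_{j:J_j=J}\|\xi_j\|^2,\qquad B_J=\frac{\gamma(J)}{N_J}\Big\|\sum_{j:J_j=J}\xi_j\Big\|^2 .
$$

The bins are disjoint and $\gamma(J)/N_J\le2/d$. Hence $\sum_JV_J\le8v$ and $\sum_JB_J\le132vT$.

The function $\log\bar f_J$ is also $\ell$-Lipschitz. If $\bar f_J$ exceeded 6 anywhere, it would exceed 2 on an interval of measure at least (S15). This would force $B_J\ge b_tT/2$, which is impossible for large $t$. So Lemma 2 applies to every coarse bin, and

$$
\log\Gamma\le C_q(132vT+8v)+o(T)\le\epsilon T .
$$

Let $\mathcal E$ be the event that $N$ is admissible, that $\log\Gamma\le\epsilon T$, and, in Case 1, that at least $d/2$ indices have $|Y_j|\le2$. Then $\mathcal E\in\mathcal G$ and $P(\mathcal E^c)\le Ce^{-t}$. Raising a probability to the power $(1+\epsilon)/\lambda\le1$ cannot decrease it. Thus (S8) gives

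$$
P(A\mid\mathcal G)\le e^{2\epsilon t}\,Q(A\mid N)^{1/\lambda}\qquad\text{on }\mathcal E. \tag{S16}
$$

**Step 4: the law of the counts.** For admissible $n$, define

$$
H(n)=\sum_Jn_J\log\frac{n_J}{d\gamma(J)},\qquad\pi(n)=e^{H(n)/\lambda}\,P(\mathcal E,\ N=n).
$$

Put $D=d^{-(K-1)/2}$ in Case 1 and $D=1$ in Case 2. We claim that, uniformly in admissible $n$,

$$
\text{(a) }\ Q(N=n)\ge De^{-H(n)-o(T)},\qquad\text{(b) }\ \pi(n)\le CD,\qquad\text{(c) }\ \sum_n\pi(n)\le e^{o(t)}.
$$

*Proof of (a).* Stirling's bounds give

$$
Q(N=n)\ge\sqrt d\;e^{-H(n)}\prod_{J:\,n_J>0}(e\sqrt{n_J})^{-1}.
$$

The coarse bins contribute at least $e^{-K}d^{-K/2}$ to the product. Over occupied near bins, the sum of $\log(e\sqrt{n_J})$ is $O(\sqrt t\log s)=o(T)$. Over occupied far bins it is at most $\sum_{J\text{ far}}n_J$, which is $o(T)$ by (S12).

*Proof of (b).* Let $F_n(x)=\{n_J/(d\gamma(J))\}^{1/\lambda}$ for $x\in J$. Then $\int F_n^\lambda\,d\gamma=1$. Applying (S1) to $W_j=X_j$ with $\Lambda=\lambda$ gives $E\prod_jF_n(X_j)\le1$. Moreover,

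$$
\pi(n)=E\Big\{\prod_jF_n(X_j);\ \mathcal E,\ N=n\Big\}.
$$

This proves (b) in Case 2.

In Case 1, fix a value of $Y$ with at least $d/2$ coordinates in $[-2,2]$. Let $\tilde P$ make the $X_j$ independent, with densities relative to $\gamma$ proportional to $F_n\,\kappa(\cdot,Y_j)$. It suffices to show that $\tilde P(N=n)\le CD$.

Suppose that $|Y_j|\le2$. By (S5), $\kappa(\cdot,Y_j)$ is at most $C$ everywhere and at least $1/C$ on $[-M-1,M+1]$. Also $\int F_n\,d\gamma\le1$, and $F_n\ge1/2$ on coarse bins. Hence, under $\tilde P$, the variable $X_j$ falls in each coarse bin with probability at least $c_0/K$, for a constant $c_0\in(0,1)$.

We can therefore generate the bin of each such $X_j$ by first tossing a coin with success probability $c_0$, and choosing a coarse bin uniformly on success. Condition on all the coins and on the bins of all indices without a success. If there are $b$ successes, the remaining counts are uniform multinomial. Their largest point probability is at most $C(b+1)^{-(K-1)/2}$. Since $b\ge c_0d/4$ except with probability $e^{-d/C}$, (b) follows.

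*Proof of (c).* For a positive summable sequence $\tilde n=(\tilde n_J)$, put

$$
H_{\tilde n}(n)=\sum_Jn_J\log\frac{\tilde n_J}{d\gamma(J)}-\sum_J\tilde n_J+d.
$$

By (S2) with $W_j=X_j$ and $\Lambda=\lambda$, we have $Ee^{H_{\tilde n}(N)/\lambda}\le1$. Furthermore,

$$
H(n)-H_{\tilde n}(n)=\sum_J\Big(n_J\log\frac{n_J}{\tilde n_J}-n_J+\tilde n_J\Big). \tag{S17}
$$

Given an admissible $n$, choose $\tilde n$ as follows.

- On a coarse bin, round $n_J$ up to a multiple of $\sqrt{d\lambda}$. The summand in (S17) is at most $(\tilde n_J-n_J)^2/\tilde n_J\le C\lambda$. By (S9), there are $O(\sqrt t)$ possible values.
- On a near bin, round $n_J$ up to a positive multiple of $\lambda$. The summand is at most $\lambda$. By (S11), there are $O(t^{8/5})$ possible values.
- On a far bin, put $\tilde n_J=\lambda/k_J^2$. Since $n_J\le C\lambda t^{8/5}$ and $t\le k_J^2$, the summand is at most $Cn_J\log k_J+\lambda/k_J^2$.

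There are $O(\sqrt t)$ near bins. Together with (S12), this shows that (S17) is $o(T)$. It also shows that only $\exp\{O(\sqrt t\log t)\}=e^{o(t)}$ sequences $\tilde n$ occur. Summing over them,

$$
\sum_n\pi(n)=E(e^{H(N)/\lambda};\mathcal E)\le e^{o(t)}\sum_{\tilde n}Ee^{H_{\tilde n}(N)/\lambda}\le e^{o(t)}.
$$

**Step 5: conclusion.** By (a) and (b), $\pi(n)e^{-H(n)}\le e^{o(T)}Q(N=n)$. Using (S16), Hölder's inequality and (c),

$$
\begin{aligned}
P(A\cap\mathcal E)&\le e^{2\epsilon t}\sum_n\pi(n)\big\{e^{-H(n)}Q(A\mid N=n)\big\}^{1/\lambda}\\
&\le e^{2\epsilon t}\Big\{\sum_n\pi(n)\Big\}^{1-1/\lambda}\Big\{\sum_n\pi(n)e^{-H(n)}Q(A\mid N=n)\Big\}^{1/\lambda}\\
&\le e^{2\epsilon t+o(t)}\,Q(A)^{1/\lambda}.
\end{aligned}
$$

This proves (S7).

If $Q(A)=0$, let $t\to\infty$. Otherwise take $t=\lambda^{-1}\log\{1/Q(A)\}$, which gives

$$
P(A)\le C\,Q(A)^{(1-3\epsilon)/\lambda}.
$$

If this $t$ is smaller than $t_0$, the same bound holds after enlarging $C$. Renaming $\epsilon$ proves the upper bound for symmetric events.

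Suppose next that $A$ is $m$-symmetric. Principal submatrices of $\Sigma$ satisfy the same eigenvalue bounds. Carry out Steps 1–3 in each group, with the same $\lambda$ and $t$ and with the group size in place of $d$. Then intersect the events $\mathcal E$, multiply the factors $\Gamma$ and $D$, and add the functions $H$.

Inequality (S16) holds with $2m\epsilon$ in place of $2\epsilon$. The bounds used for (a) and (b) multiply across groups, because the groups are independent under $Q$ and under $\tilde P$. The applications of (S1) in (b) and (c) remain valid, because (S1) permits a different function for each coordinate. The number of sequences $\tilde n$ is still $e^{o(t)}$. Thus (S7) holds with $3m\epsilon$ in place of $3\epsilon$, and with constants that also depend on $m$.

Finally, let $\psi$ be an $m$-symmetric test and put $\theta=(1-\epsilon)/\lambda_{\max}<1$. By concavity,

$$
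E^\Sigma\psi=\int_0^1P^\Sigma(\psi>x)\,dx\le C\int_0^1P^I(\psi>x)^\theta\,dx\le C\alpha^\theta.\qquad∎
$$

### S3. Proof of the lower bound in Theorem 1

We use the reverse hypercontractive inequality of Borell (1982). For $f\ge0$ and $U\sim N_d(0,I)$, let $T_af(y)=Ef(ay+\sqrt{1-a^2}\,U)$. If $r<0<p<1$ and $a^2\le(1-p)/(1-r)$, then

$$
\{E^I(T_af)^r\}^{1/r}\ge(E^If^p)^{1/p}.
$$

Assume that $\alpha>0$, and put

$$
\eta=\frac{\epsilon}{2+2\epsilon},\qquad a^2=1-(1-\eta)\lambda_{\min},\qquad p=(1-2\eta)\lambda_{\min}=\frac{\lambda_{\min}}{1+\epsilon},\qquad r=-\eta\delta.
$$

Then $a^2(1-r)\le a^2+\eta\lambda_{\min}=1-p$. Also $E^I\psi^p\ge\alpha$. Borell's inequality and Markov's inequality give

$$
P^I\big(T_a\psi\le e^{-x}\alpha^{1/p}\big)\le e^{-\eta\delta x}\qquad(x>0).
$$

The event on the left is $m$-symmetric. The correlation matrix $R'=\{\Sigma-(1-a^2)I\}/a^2$ has eigenvalues in $[\eta\delta,\lambda_{\max}/\eta]$. By the upper bound already proved, with $1/2$ in place of $\epsilon$, the event has $P^{R'}$-probability at most

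$$
C\exp\{-\eta^2\delta x/(2\lambda_{\max})\}.
$$

This is at most $1/2$ when $x=C'\lambda_{\max}$ for a large enough constant $C'$. Therefore

$$
E^\Sigma\psi=E^{R'}T_a\psi\ge\tfrac12e^{-C'\lambda_{\max}}\alpha^{(1+\epsilon)/\lambda_{\min}}.
$$

Since $\lambda_{\max}\ge1$, the factor $1/2$ can be absorbed into the constant. ∎

### S4. Remaining proofs

**Proof of Corollary 1.** For part 1, apply (3.1) to the event $\{p^*\le(x/C)^{\lambda/(1-\epsilon)}\}$, where $0<x<1$ and $C\ge1$. Its probability under $\Sigma$ is at most $x$.

For part 2, we may normalize so that $E^IF^r=1$. Markov's inequality and (3.1), with $\epsilon/3$ in place of $\epsilon$, give

$$
P^\Sigma(F>x)\le Cx^{-(1+\epsilon)(1-\epsilon/3)}\qquad(x\ge1).
$$

Since $(1+\epsilon)(1-\epsilon/3)>1$, this bound is integrable. ∎

**Proof of Corollary 2.** For fixed $\mu$, the function $x\mapsto1-\psi(x+\mu)$ is $m$-symmetric. For exchangeable $\mu$, its average over $\mu$ is symmetric. Apply Theorem 1 to this function. ∎

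**Proof of Proposition 1.**

1. Under $\Sigma$, the statistic $\sum_iX_i^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues. It lies stochastically between $\lambda_{\max}\chi_1^2$ and $\lambda_{\max}\chi_d^2$. Hence $\log P^\Sigma(\sum_iX_i^2>z)\sim-z/(2\lambda_{\max})$ as $z\to\infty$. In the exchangeable case, Stouffer's statistic is $N(0,\lambda_{\max})$.

2. Here $\lambda_{\min}=1-\rho$, and $\sum_i(X_i-\bar X)^2$ has the law of $(1-\rho)\chi^2_{d-1}$. Reject when this statistic exceeds $z$. Letting $z\to\infty$ proves the first claim. Taking $z=d$, the central limit theorem and Chernoff's bound prove the second, because $\lambda_{\max}\le d$.

3. Take $d/2$ independent pairs with correlation $1/2$, and reject when $\sum_iX_{2i-1}X_{2i}>d/8$. The claim follows from the law of large numbers.

4. Take an $n\times n$ array of independent standard normal variables, with $n\ge1/\rho$. Let $X$ consist of its $2n$ row and column sums, divided by $\sqrt n$. The correlations are $0$ or $1/n$, and $\lambda_{\max}=2$. Reject when the coordinates can be split into two halves with equal sums. This event has probability one under $\Sigma$ and zero under independence. ∎

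**Proof of Theorem 2.** Use the representation (S4), and put $z=\bar\Phi^{-1}(\tau/2)$ and $\theta=\delta/(2-\delta)$. Let $\nu$ be the law of $X_11\{|X_1|\ge z\}$, and let $f_y$ be the density of this variable given $Y_1=y$, relative to $\nu$. Then $Ef_{Y_1}=1$, and $f_y(x)=\kappa(x,y)$ for $|x|\ge z$.

By the Cauchy–Schwarz inequality and $\tau\le1/2$, the atom at zero contributes no more to $\|f_y-1\|_2^2$ than the region $|x|\ge z$ does. A Gaussian integral gives

$$
E\kappa(x,Y_1)^2=\{\delta(2-\delta)\}^{-1/2}\exp\{(1-\delta)x^2/(2-\delta)\}.
$$

Therefore

$$
v:=E\|f_{Y_1}-1\|_2^2\le2\int_{|x|\ge z}E\kappa(x,Y_1)^2\,d\gamma(x)=\frac4\delta\,\bar\Phi(z\sqrt\theta)\le\frac2\delta\,\tau^\theta .
$$

The last step is Jensen's inequality applied to the identity $2\bar\Phi(z)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2x)}dx$.

Apply Lemma 2 with $q=2$ to $f_{Y_1},\dots,f_{Y_d}$. When $B+V\le1/C_2$,

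$$
|E(\psi\mid Y)-E^I\psi|\le\|L-1\|_2\le C\sqrt{B+V}.
$$

Otherwise the final bound is trivial for a large enough $C$.

We have $EV=v$. Expanding (S2) to second order shows that

$$
\operatorname{Var}\sum_jh(Y_j)\le\lambda_{\max}(R)\,d\operatorname{Var}h(Y_1)
$$

for bounded $h$, and hence for all $h\in L^2(\gamma)$. Applying this to the coordinates of $f_y-1$ in an orthonormal basis gives $EB\le\lambda_{\max}(R)\,v\le\lambda_{\max}(\Sigma)\,v/(1-\delta)$. Averaging over $Y$ completes the proof. ∎

## References

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift 180*, 225–234.

Brown, M. B. (1975). A method for combining non-independent, one-sided tests of significance. *Biometrics 31*, 987–992.

Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. *arXiv:1712.02747*.

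Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Devlin, B. and K. Roeder (1999). Genomic control for association studies. *Biometrics 55*, 997–1004.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics 32*, 962–994.

Fang, Y., C. Chang, Y. Park, and G. C. Tseng (2023). Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. *Statistica Sinica 33*, 1115–1142.

Hall, P. and J. Jin (2008). Properties of higher criticism under strong dependence. *Annals of Statistics 36*, 381–402.

Han, Q. and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. *arXiv:2607.03596*.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. *arXiv:2408.09341*.

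Jin, J., Z. T. Ke, and J. Wang (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. *arXiv:2610.15188*.

Kerns, G. J. and G. J. Székely (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability 19*, 589–608.

Kim, J. and J. Park (preprint). Combining p-values using heavy tailed distributions and their asymptotic results with applications to genomic data. *Statistica Sinica*, SS-2023-0117, doi:10.5705/ss.202023.0117.

Kost, J. T. and M. P. McDermott (2002). Combining dependent p-values. *Statistics and Probability Letters 60*, 183–190.

Liang, Y. and Y. Han (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. *arXiv:2509.12584*.

Liu, Y. and J. Xie (2020). Cauchy combination test: A powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association 115*, 393–402.

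Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. *arXiv:2603.22668*.

Tang, J. and Y. Polyanskiy (2023). Capacity of noisy permutation channels. *IEEE Transactions on Information Theory 69*, 4145–4162.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences 116*, 1195–1200.
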